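# Uniform convergence under Dobrushin's condition via delayed generalization games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform convergence when the training points are dependent, have no temporal order, and satisfy Dobrushin's condition with coefficient $\alpha<1$. Earlier work established learnability in this model through sample compression, and obtained uniform convergence under a stronger condition on likelihood ratios. We show that Dobrushin's condition is enough, and we determine its cost. For every class of bounded losses, the worst-case expected uniform deviation of $n$ such points equals, up to universal constants, that of $\lceil(1-\alpha)n\rceil$ i.i.d. points. For classes of VC dimension $V$, every empirical risk minimizer has excess risk $O\big(\sqrt{V/((1-\alpha)n)}\big)$, which is minimax optimal. The proof imposes an artificial delay on the data, splitting it into $O(1/(1-\alpha))$ streams along which any perturbation dies out quickly. Each stream can then be symmetrized as if it were independent.

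## 1. Introduction

Uniform convergence is the most classical explanation of why learning algorithms generalize. If the training error is close to the test error for all hypotheses at once, then it does not matter how an algorithm chooses among them. For i.i.d. data this property is well understood. It is governed by Rademacher complexity and, in binary classification, by the VC dimension (see, e.g., Devroye and Lugosi, 2001). The standard proofs rest on symmetrization, which uses the fact that any training point can be exchanged with a fresh copy without changing the law of the sample.

Dependence destroys this symmetry. For time series, the usual remedy is to assume $\beta$-mixing and couple distant blocks with independent ones (Yu, 1994). Data collected on a network may have no notion of distance at all, since each point can depend slightly on every other. Dagan, Daskalakis, Dikkala and Jayanti (2019) proposed to model such data by the condition of Dobrushin (1968), which asks that the total influence of the other points on any given point be at most some $\alpha<1$. They showed that VC classes are learnable under this condition by algorithms based on sample compression, at the price of logarithmic factors. To prove uniform convergence, they needed a stronger assumption on logarithms of likelihood ratios. This leaves open whether Dobrushin's condition itself implies uniform convergence, and even whether empirical risk minimization works under it.

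The usual tools for weak dependence do not answer this question. Concentration inequalities under Dobrushin-type conditions (Külske, 2003; Marton, 2003) show that the uniform deviation is close to its mean, but do not bound that mean. Martingale methods bound the mean by sequential complexities (Rakhlin, Sridharan and Tewari, 2015), which give nothing even for thresholds on the line.

In this paper we answer the question positively, with the optimal rate for every class. Let $\Delta(S_n)$ be the largest gap between training and test error on the sample $S_n$, and let $U(k)$ be the worst-case expectation of this gap for $k$ i.i.d. points. We prove that

$$
\tfrac14\,U(k)\;\le\;\sup\,\mathbb E[\Delta(S_n)]\;\le\;2200\,U(k),\qquad k=\lceil(1-\alpha)n\rceil,
$$

where the supremum is over all laws with Dobrushin coefficient at most $\alpha$. We have not tried to optimize the constants.

Our starting point is the delayed online-to-PAC conversion of Abélès, Clerico and Neu (2025a). They analyze mixing time series through a fictitious online learner that is denied the most recent observations. This is implemented by running $d$ learners on interleaved subsequences, which in effect reduces the sample size to $n/d$. We show that such a delay can be built from the influences alone, without a time axis. We also use it for a different purpose. A delay of order $1/(1-\alpha)$ is too short to make the subsequences nearly independent, but it ensures that changing one observation changes only $O(1)$ later ones. This property yields an online-to-PAC conversion with no bias term. Together with an inequality of Ivanisvili, van Handel and Volberg (2020), it also lets us replace the regret by an ordinary Rademacher average.

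Section 2 describes the setting. Section 3 constructs the delay and the resulting conversion. Section 4 proves the uniform convergence bound, and Section 5 shows that it cannot be improved. Section 6 compares the results with the closest earlier work.

**Notation.** We write $[n]=\{1,\dots,n\}$, $z_S=(z_i)_{i\in S}$ and $z_{<i}=(z_1,\dots,z_{i-1})$. The point mass at $z$ is $\delta_z$, total variation distance is $\mathrm{TV}\in[0,1]$, and relative entropy is $\mathrm{KL}$. For a distribution $P$ on hypotheses, $\langle P,f\rangle$ is the mean of $f$ under $P$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs, independent of everything else.

## 2. Preliminaries

Let $\mathcal Z$ be a standard Borel space, $\mathcal W$ a class of hypotheses, and $\ell:\mathcal W\times\mathcal Z\to[0,1]$ a measurable loss. We take $\mathcal W$ countable so that suprema are measurable. The sample $S_n=(Z_1,\dots,Z_n)$ may be dependent, and we call its indices *sites*. The training and test errors are

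$$
\widehat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \mathcal L(w)=\mathbb E\big[\widehat{\mathcal L}(w)\big].
$$

When the $Z_i$ share a marginal $\mu$, the test error is the usual risk under $\mu$. Our upper bounds do not need equal marginals, while our lower bounds use samples that have them. The *uniform deviation* and its i.i.d. benchmark are

$$
\Delta(S_n)=\sup_{w\in\mathcal W}\big|\mathcal L(w)-\widehat{\mathcal L}(w)\big|,\qquad U(k)=\sup_\mu\ \mathbb E_{S_k\sim\mu^{\otimes k}}[\Delta(S_k)].
$$

For a finite signed measure $\nu$ on $\mathcal Z$ we use the seminorm $\|\nu\|=\sup_w\big|\int\ell(w,z)\,\nu(\mathrm dz)\big|$. If $\mu_i$ is the law of $Z_i$, then $n\Delta(S_n)=\|\sum_i(\delta_{Z_i}-\mu_i)\|$.

For each site $i$, let $\pi_i(\cdot\mid z)$ be a version of the conditional law of $Z_i$ given the other coordinates. It is defined for every $z\in\mathcal Z^n$ and does not depend on $z_i$. The *influence* of site $j$ on site $i$ is

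$$
C_{ij}=\sup\Big\{\mathrm{TV}\big(\pi_i(\cdot\mid z),\pi_i(\cdot\mid z')\big):\ z\text{ and }z'\text{ differ only at }j\Big\}.
$$

**Assumption 1.** *The kernels $\pi_i$ can be chosen so that, for some $p\in[1,\infty]$, the operator norm of $C$ on $\ell_p^n$ is at most $\alpha<1$.*

For $p=\infty$ this reads $\max_i\sum_jC_{ij}\le\alpha$, which is Dobrushin's condition as used by Dagan et al. (2019). The cases $p=1$ and $p=2$ are its common column-sum and spectral-norm variants. Throughout, we set

$$
\kappa=\frac{\alpha}{1-\alpha},\qquad k=\lceil(1-\alpha)n\rceil .
$$

A useful example is a data set with duplicates. Fix a distribution $\mu$ and a number $b>0$. In the Pólya urn of Blackwell and MacQueen (1973), every $Z_i$ has law $\mu$, and

$$
\pi_i(\cdot\mid z)=\frac{b\mu+\sum_{j\ne i}\delta_{z_j}}{b+n-1}. \tag{1}
$$

Each point is thus either a fresh draw or a copy of another point. Every influence is at most $1/(b+n-1)$, so Assumption 1 holds for all $p$ with $\alpha=(n-1)/(b+n-1)$. All pairs of sites are equally dependent, so separating them in time or space is impossible. Moreover, the likelihood ratios between the kernels (1) become arbitrarily large as $\mu$ becomes diffuse, however small the coefficient $\alpha>0$ is.

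## 3. Proving generalization bounds via delays

We first recall how delays are used for time series. We then construct their counterpart under Assumption 1 and derive an online-to-PAC conversion from it.

### 3.1. Delays for time series

In the generalization game of Lugosi and Neu (2023), an online learner picks a distribution $P_t$ on $\mathcal W$ in round $t$ and pays $\langle P_t,c_t\rangle$, where $c_t(w)=\ell(w,Z_t)-\mathbb E\,\ell(w,Z_t)$. Its regret against $P$ is $\mathrm{Regret}(P)=\sum_t\langle P_t-P,c_t\rangle$. For any $P$, possibly data-dependent,

$$
\big\langle P,\mathcal L-\widehat{\mathcal L}\big\rangle=\frac{\mathrm{Regret}(P)}{n}-\frac1n\sum_{t=1}^n\langle P_t,c_t\rangle. \tag{2}
$$

Abélès et al. (2025a) allow $P_t$ to depend only on observations that are at least $d$ rounds old. The last term of (2) then concentrates, up to a bias $\phi_d$ given by a mixing coefficient. The delayed regret is controlled by the reduction of Weinberger and Ordentlich (2002), which runs one learner on each residue class modulo $d$.

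### 3.2. Delays for data without a temporal order

We need to condition on subsets of the sample. This is what Dobrushin's comparison theorem provides (Dobrushin, 1970; Föllmer, 1982). The version below is proved in Appendix A.1. Let $D=\sum_{r\ge1}C^r$, a non-negative matrix whose operator norm on $\ell_p^n$ is at most $\kappa$.

**Lemma 1.** *For every $S\subset[n]$ and $i\notin S$, the conditional law of $Z_i$ given $Z_S$ has a version $p_i^S$ such that, for all $z,z'\in\mathcal Z^S$,*

$$
\mathrm{TV}\big(p_i^S(\cdot\mid z),p_i^S(\cdot\mid z')\big)\le\sum_{j\in S}D_{ij}\mathbf 1\{z_j\ne z_j'\}.
$$

The next lemma supplies both an order and a substitute for the residue classes. It is a weighted form of greedy colouring along a degeneracy order.

**Lemma 2.** *For every integer $d\ge1$, the sites can be ordered and split into at most $d$ classes, called streams, so that every site $j$ satisfies*

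$$
\sum_{i\text{ after }j\text{ in the stream of }j}D_{ij}\le\frac{\kappa}{d}.
$$

**Proof.** For any non-empty $T\subseteq[n]$, Hölder's inequality gives $\sum_{i,j\in T}D_{ij}\le\kappa|T|$. Hence some $j\in T$ has $\sum_{i\in T}D_{ij}\le\kappa$. Start with $T=[n]$, put such a site first, remove it, and repeat. In the resulting order, $\sum_{i\text{ after }j}D_{ij}\le\kappa$ for every $j$.

Now assign the sites to $d$ classes from last to first. When $j$ is reached, all later sites have been assigned, and one class carries at most a $1/d$ fraction of this sum. Put $j$ in that class. $\square$

With these streams, the argument of Section 3.1 has an average bias of at most $\kappa/d$ per round. Balancing this against $\sqrt{d/n}$ would give only the rate $n^{-1/3}$. We instead keep the delay independent of $n$, and fix from now on

$$
d=\lfloor4\kappa\rfloor+1\le\frac{4}{1-\alpha}.
$$

We denote the non-empty streams by $G_a$ and their sizes by $m_a$. When discussing a single stream, we relabel its sites $1,\dots,m$ in order. We then write $p_i(\cdot\mid z_{<i})$ for the kernel of Lemma 1 that conditions on the earlier sites *of that stream only*. Drawing successively from $p_1,\dots,p_m$ generates the law of the stream, and $\sum_{i>j}D_{ij}\le1/4$ for all $j$.

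The purpose of the delay is the following property, which is in the spirit of disagreement percolation (van den Berg and Maes, 1994).

**Lemma 3.** *Fix a stream and a position $j$. Let $Y,Y'\in\mathcal Z^m$ be adapted to a filtration $(\mathcal G_i)$, with $Y_{<j}=Y'_{<j}$ and*

$$
\mathbb P(Y_i\ne Y_i'\mid\mathcal G_{i-1})\le2\,\mathrm{TV}\big(p_i(\cdot\mid Y_{<i}),p_i(\cdot\mid Y'_{<i})\big)\qquad\text{for all }i>j.
$$

*Then $A=\{i:Y_i\neq Y'_i\}$ satisfies $\mathbb E|A|\le2$ and $\mathbb P(|A|\ge s)\le2e^{-s/6}$ for all $s\geq 0$.*

**Proof.** Let $q_i=\mathbb P(i\in A\mid\mathcal G_{i-1})$ and $N=\sum_{i>j}\mathbf 1\{i\in A\}$, so that $|A|\le1+N$. By Lemmas 1 and 2, almost surely

$$
\sum_{i>j}q_i\le2\sum_{l\in A}\sum_{i>l}D_{il}\le\frac{|A|}{2}.
$$

Taking expectations gives $\mathbb E|A|\le1+\mathbb E|A|/2$, which is the first claim.

Since $\mathbb E[2^{\mathbf 1\{i\in A\}}\mid\mathcal G_{i-1}]=1+q_i\le e^{q_i}$, we also have $\mathbb E\big[2^Ne^{-\sum_{i>j}q_i}\big]\le1$. Therefore $\mathbb E\,e^{(\log2-1/2)|A|}\le2$. The second claim follows from Markov's inequality and $\log2-1/2>1/6$. $\square$

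A first consequence is that the martingale method of Chazottes et al. (2007) and Kontorovich and Ramanan (2008) applies within each stream, with an absolute constant.

**Lemma 4.** *Fix a stream, and let $\Phi:\mathcal Z^m\to\mathbb R$ be measurable and change by at most $1$ when one coordinate changes. Given $Z_{<j}$, the increment $\mathbb E[\Phi\mid Z_{\le j}]-\mathbb E[\Phi\mid Z_{<j}]$ lies in an interval of length $2$.*

**Proof.** Take two histories of length $j$ that differ only at $j$. Continue them with the kernels $p_i$, using a maximal coupling at each step. The two expected values of $\Phi$ differ by at most $\mathbb E|A|$, which is at most $2$ by Lemma 3. $\square$

Different streams remain dependent. We combine them by the convexity argument that Abélès et al. (2025a) use for residue classes. The proof is in Appendix A.2.

**Lemma 5.** *For each stream $a$, let $X_a$ be a sum of $m_a$ martingale increments in the filtration of that stream, each lying conditionally in an interval of length $2$. Then, with probability at least $1-\delta$,*

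$$
\frac1n\sum_aX_a\le\sqrt{\frac{2d\log(1/\delta)}{n}}.
$$

### 3.3. An online-to-PAC conversion without bias

Since one observation has a bounded total effect on its stream, we can charge that whole effect to the round in which it is revealed.

**Definition 6 (Generalization game on streams).** The sites are visited in the order of Lemma 2. For $t\in G_a$, let $\mathcal F_t^-$ be generated by the observations of $G_a$ that precede $t$, and let $\mathcal F_t$ also include $Z_t$. In round $t$:

- the learner picks an $\mathcal F_t^-$-measurable distribution $P_t$ on $\mathcal W$;
- the cost function is $c_t(w)=\mathbb E[L_a(w)\mid\mathcal F_t]-\mathbb E[L_a(w)\mid\mathcal F_t^-]$, where $L_a(w)=\sum_{i\in G_a}\ell(w,Z_i)$;
- the learner pays $\langle P_t,c_t\rangle$.

**Proposition 7.** *Under Assumption 1, fix any learner in this game. With probability at least $1-\delta$, simultaneously for all distributions $P$ on $\mathcal W$,*

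$$
\big\langle P,\mathcal L-\widehat{\mathcal L}\big\rangle\le\frac{\mathrm{Regret}(P)}{n}+\sqrt{\frac{2d\log(1/\delta)}{n}}.
$$

**Proof.** The costs telescope within each stream, so $\sum_tc_t=n(\widehat{\mathcal L}-\mathcal L)$ and (2) still holds. Given $\mathcal F_t^-$, the variable $\langle P_t,c_t\rangle$ is centred, and by Lemma 4 it lies in an interval of length $2$. Apply Lemma 5 to $X_a=-\sum_{t\in G_a}\langle P_t,c_t\rangle$. $\square$

For example, exponential weights with prior $Q$ and learning rate $\eta$ has regret at most $\mathrm{KL}(P\|Q)/\eta+\frac\eta2\sum_t\|c_t\|_\infty^2$ (see Lugosi and Neu, 2023). Here $\|c_t\|_\infty\le2$. Running one copy on each stream therefore gives a PAC-Bayesian bound with leading terms $d\,\mathrm{KL}(P\|Q)/(\eta n)+2\eta$.

## 4. New uniform convergence bounds

Proposition 7 is useful when the game admits small regret, and a worst-case guarantee of this kind is not available for a general VC class. In this section we keep the delay and replace the regret analysis by symmetrization. This gives our main result.

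**Theorem 8.** *Under Assumption 1, $\mathbb E[\Delta(S_n)]\le2200\,U(k)$. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta(S_n)\le2200\,U(k)+\sqrt{\frac{8\log(1/\delta)}{(1-\alpha)n}}.
$$

### 4.1. Tools for symmetrization

We work with the worst-case Rademacher average of differences,

$$
R(m)=\sup_{z,z'\in\mathcal Z^m}\mathbb E\Big\|\sum_{j=1}^m\sigma_j(\delta_{z_j}-\delta_{z_j'})\Big\|,\qquad R(0)=0.
$$

The following elementary properties are proved in Appendix A.3.

**Lemma 9.** *The function $R$ is non-decreasing and subadditive. For all integers $m\geq1$ and $0\le r\le m$,*

$$
R(r)\le2\sqrt{r/m}\;R(m)\qquad\text{and}\qquad R(m)\le3.2\,m\,U(m).
$$

We also use two known results, whose short proofs are recalled in Appendix B. The first couples many distributions at once, losing only a factor $2$ on each pair.

**Lemma 10** (Broder, 1997; Kleinberg and Tardos, 2002). *Any finite family $(\nu_u)$ of probability measures on $\mathcal Z$ has a coupling $(X_u)$, depending measurably on the family, such that $\mathbb P(X_u\ne X_v)\le2\,\mathrm{TV}(\nu_u,\nu_v)$ for all $u,v$.*

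The second is a symmetrized form of the inequality used to prove that Rademacher type and Enflo type coincide. For $\varepsilon\in\{\pm1\}^m$, let $\varepsilon^j$ be $\varepsilon$ with its $j$-th sign flipped.

**Lemma 11** (Ivanisvili, van Handel and Volberg, 2020). *Let $g$ map $\{\pm1\}^m$ into a seminormed space, and let $\varepsilon$ be uniform. Then*

$$
\mathbb E\|g(\varepsilon)-\mathbb Eg\|\le\int_0^1\mathbb E\Big\|\sum_{j=1}^m\sigma_jB_j^\rho\big(g(\varepsilon)-g(\varepsilon^j)\big)\Big\|\frac{\mathrm d\rho}{1-\rho^2},
$$

*where the $B_j^\rho$ are i.i.d. Bernoulli variables with mean $(1-\rho^2)/2$, independent of $\varepsilon$ and of the $\sigma_j$.*

On the right-hand side, the signs are independent of all the vectors they multiply. This is why an ordinary Rademacher average will appear in place of a sequential one.

### 4.2. Symmetrizing a stream

**Proposition 12.** *Every stream of length $m$ satisfies $\mathbb E\big\|\sum_{i=1}^m(\delta_{Z_i}-\mu_i)\big\|\le76\,R(m)$.*

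**Proof.** We construct $2^m$ coupled copies $Y(\varepsilon)\in\mathcal Z^m$ of the stream, one for each $\varepsilon\in\{\pm1\}^m$. The coordinate $Y_i(\varepsilon)$ will depend on $\varepsilon$ only through $\varepsilon_1,\dots,\varepsilon_i$.

Let $\mathcal G_{i-1}$ be generated by the first $i-1$ coordinates of all the copies. Given $\mathcal G_{i-1}$, consider the finite family

$$
\nu_u=p_i\big(\cdot\mid Y_{<i}(u)\big),\qquad u\in\{\pm1\}^{i-1}.
$$

Draw two conditionally independent realizations $(X_u^{+})_u$ and $(X_u^{-})_u$ of the coupling in Lemma 10. Set $Y_i(u,+1)=X_u^+$ and $Y_i(u,-1)=X_u^-$. For each fixed $\varepsilon$, the construction has two properties.

*Opposite vertices are independent.* At every step, $Y(\varepsilon)$ and $Y(-\varepsilon)$ use different realizations. Given $\mathcal G_{i-1}$, their $i$-th coordinates thus have the product law $p_i(\cdot\mid Y_{<i}(\varepsilon))\otimes p_i(\cdot\mid Y_{<i}(-\varepsilon))$. It follows that $Y(\varepsilon)$ and $Y(-\varepsilon)$ are independent, and that each has the law of the stream.

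*Adjacent vertices almost agree.* The copies $Y(\varepsilon)$ and $Y(\varepsilon^j)$ coincide before position $j$ and use the same realization at every step after $j$. By Lemma 10, they satisfy the hypothesis of Lemma 3. The set $A_j$ of positions where they differ therefore has $\mathbb P(|A_j|\ge s)\le2e^{-s/6}$.

Now let $\varepsilon$ be uniform and independent of the construction. Put $g(\varepsilon)=\sum_i\delta_{Y_i(\varepsilon)}$, and let $\bar g$ be the average of $g$ over the cube. By the first property and Jensen's inequality,

$$
\mathbb E\Big\|\sum_{i=1}^m(\delta_{Z_i}-\mu_i)\Big\|\le\mathbb E\|g(\varepsilon)-g(-\varepsilon)\|\le2\,\mathbb E\|g(\varepsilon)-\bar g\|. \tag{3}
$$

We apply Lemma 11 conditionally on the construction. Listing the elements of $A_j$ in increasing order, we can write

$$
g(\varepsilon)-g(\varepsilon^j)=\sum_{s=1}^{|A_j|}v_{j,s},
$$

where each $v_{j,s}$ is a difference of two point masses. Fix $\rho$ and let $J_s=\{j:B_j^\rho=1,\ |A_j|\ge s\}$. By the second property,

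$$
\mathbb E|J_s|\le m(1-\rho^2)e^{-s/6}.
$$

The signs $\sigma_j$ are independent of all the $J_s$ and $v_{j,s}$. Conditioning on everything except the signs, and then using Lemma 9 and Jensen's inequality, we obtain

$$
\begin{aligned}
\mathbb E\Big\|\sum_j\sigma_jB_j^\rho\big(g(\varepsilon)-g(\varepsilon^j)\big)\Big\|
&\le\sum_{s\ge1}\mathbb E\Big\|\sum_{j\in J_s}\sigma_jv_{j,s}\Big\|
\le\sum_{s\ge1}\mathbb E\,R(|J_s|)\\
&\le2R(m)\sqrt{1-\rho^2}\sum_{s\ge1}e^{-s/12}
\le24\,R(m)\sqrt{1-\rho^2}.
\end{aligned}
$$

Since $\int_0^1(1-\rho^2)^{-1/2}\,\mathrm d\rho=\pi/2$, the right-hand side of (3) is at most $24\pi R(m)\le76R(m)$. $\square$

**Proof of Theorem 8.** Let $\Phi_a=\|\sum_{i\in G_a}(\delta_{Z_i}-\mu_i)\|$, so that $n\Delta(S_n)\le\sum_a\Phi_a$.

There are at most $8n/k$ non-empty streams. Indeed, if $(1-\alpha)n\ge1$, then $k\le2(1-\alpha)n$ and so $d\le8n/k$. Otherwise $k=1$, and there are at most $n$ non-empty streams.

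Monotonicity and subadditivity give $R(m_a)\le(m_a/k+1)R(k)$. By Proposition 12 and Lemma 9,

$$
\frac1n\sum_a\mathbb E\,\Phi_a\le\frac{76}{n}\cdot\frac{9n}{k}\,R(k)\le76\cdot9\cdot3.2\;U(k)\le2200\,U(k).
$$

This proves the bound in expectation. Each $\Phi_a$ changes by at most $1$ when one observation changes. By Lemma 4, we can apply Lemma 5 to $X_a=\Phi_a-\mathbb E\,\Phi_a$. Together with $d\le4/(1-\alpha)$, this proves the bound in probability. $\square$

### 4.3. VC classes and empirical risk minimization

Theorem 8 transfers every distribution-free bound on the expected uniform deviation from the i.i.d. setting. Consider binary classification with the zero-one loss. If $\mathcal W$ has VC dimension $V\ge1$, then $U(k)\le K\sqrt{V/k}$ for a universal constant $K$ (see Devroye and Lugosi, 2001, Chapters 3 and 4). The excess risk of an empirical risk minimizer is at most $2\Delta(S_n)$, so we obtain the following.

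**Corollary 13.** *Let $\mathcal W$ have VC dimension $V\geq1$ and let Assumption 1 hold. With probability at least $1-\delta$, every empirical risk minimizer $\widehat w$ satisfies*

$$
\mathcal L(\widehat w)-\inf_{w\in\mathcal W}\mathcal L(w)\le2\Delta(S_n)\le K'\sqrt{\frac{V+\log(1/\delta)}{(1-\alpha)n}},
$$

*where $K'$ is universal. The expected excess risk is at most $K'\min\{1,\sqrt{V/k}\}$.*

## 5. Matching lower bounds

We now show that $k$ is the correct effective sample size for every class. The extremal example is the urn (1). We use the following standard facts about the Dirichlet process $\mathrm{DP}$ (Ferguson, 1973; Blackwell and MacQueen, 1973).

1. The urn is obtained by drawing $\theta\sim\mathrm{DP}(b\mu)$ and then drawing $Z_1,\dots,Z_n$ independently from $\theta$.
2. If $b$ is an integer, then $\theta$ has the law of $\sum_{r=1}^b\omega_r\theta_r$. Here the $\theta_r$ are i.i.d. with law $\mathrm{DP}(\mu)$, and $\omega$ is an independent uniform point of the simplex.
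3. If $X_r$ is drawn from $\theta_r\sim\mathrm{DP}(\mu)$, then $X_r\sim\mu$ and $\mathbb E[\theta_r\mid X_r]=(\mu+\delta_{X_r})/2$.

When $\alpha\ge1/2$ and $b\ge2k$, we have $\alpha b\ge(1-\alpha)(n-1)$. The urn then satisfies Assumption 1 with coefficient $\alpha$, for every $p$.

**Theorem 14.** *For every class $\mathcal W$, loss $\ell$, sample size $n$ and $\alpha\in[0,1)$, the supremum of $\mathbb E[\Delta(S_n)]$ over samples with equal marginals that satisfy Dobrushin's condition with coefficient $\alpha$ is at least $U(k)/4$.*

**Proof.** Adding an independent centred term cannot decrease an expected seminorm, so $mU(m)$ is non-decreasing in $m$. If $\alpha<1/2$, then $n/2\le k\le n$, and i.i.d. samples give $U(n)\ge U(k)/2$.

If $\alpha\ge1/2$, take the urn with $b=2k$. Applying Jensen's inequality once for each of the three facts,

$$
\mathbb E[\Delta(S_n)]\ge\mathbb E\|\theta-\mu\|\ge\mathbb E\Big\|\frac1b\sum_{r=1}^b(\theta_r-\mu)\Big\|\ge\frac12\,\mathbb E\Big\|\frac1b\sum_{r=1}^b(\delta_{X_r}-\mu)\Big\|.
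$$

The $X_r$ are i.i.d. with law $\mu$. Taking the supremum over $\mu$ gives $U(2k)/2\ge U(k)/4$. $\square$

The same example shows that no algorithm improves on Corollary 13. The proof is in Appendix A.4.

**Theorem 15.** *There is a universal constant $c>0$ with the following property. Let $\mathcal W$ have VC dimension $V\ge1$. For every $n$, every $\alpha\in[0,1)$ and every learning algorithm, possibly randomized or improper, there is a sample law with equal marginals that satisfies Dobrushin's condition with coefficient $\alpha$ and on which the expected excess risk is at least $c\min\{1,\sqrt{V/k}\}$.*

## 6. Conclusion

We have shown that, for worst-case uniform convergence, $n$ points satisfying Dobrushin's condition are worth $(1-\alpha)n$ independent points up to universal constants. We close by comparing this with the most closely related work.

Dagan et al. (2019) prove uniform convergence when certain log-influences sum to less than $1/2$ at each site. This requirement is stronger than Dobrushin's condition, and it excludes the urn (1) when $\mu$ is diffuse. Theorem 8 covers every $\alpha<1$. Corollary 13 also removes the logarithmic factors from their learning guarantee for VC classes, and applies to every empirical risk minimizer. Their uniform bound retains one advantage: it involves the Gaussian complexity under the actual data distribution, whereas $U(k)$ is a worst case over distributions. We do not know whether such a distribution-dependent bound holds under Assumption 1 alone.

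Abélès, Clerico and Neu (2025b) extended delayed conversions to data on graphs, using partitions into sets of distant vertices. Such partitions also underlie the chromatic bounds of Janson (2004) and Ralaivola, Szafranski and Stempfel (2010). These approaches need the points within a class to be independent, or pay an additive term for their remaining dependence. In our streams the points may stay dependent at a constant level, and Lemma 3 makes this harmless.

Finally, our upper bounds use Assumption 1 only through Lemma 1 and the inequality $\sum_{i,j\in T}D_{ij}\le\kappa|T|$. They therefore hold, with $1/(1+\kappa)$ in place of $1-\alpha$, for any model that has these two properties. It would be interesting to know whether the same delay also yields fast rates in the realizable case.

## References

B. Abélès, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*, 2025a. arXiv:2406.12600.

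B. Abélès, E. Clerico and G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. *AISTATS*, 2025b.

J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 1994.

D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1973.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

J.-R. Chazottes, P. Collet, C. Külske and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 2007.

Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

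R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 1968.

R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.

T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1973.

H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 1982.

P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. *Annals of Mathematics*, 2020.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 2002.

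L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 2008.

C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics*, 2003.

G. Lugosi and G. Neu. Online-to-PAC conversions: generalization bounds via regret analysis. Preprint, 2023.

K. Marton. Measure concentration and strong mixing. *Studia Scientiarum Mathematicarum Hungarica*, 2003.

A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data: applications to ranking and stationary β-mixing processes. *Journal of Machine Learning Research*, 2010.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

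M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 1

Let $N=n-|S|$. For $z\in\mathcal Z^S$, consider the Markov chain that keeps the coordinates in $S$ frozen at $z$. At each step it picks a uniform site $l\notin S$ and resamples it from $\pi_l$.

Run two such chains, frozen at $z$ and $z'$, from arbitrary initial laws. Couple them by picking the same site and using a maximal coupling of the two updates. Let $h_j=\mathbf 1\{z_j\ne z'_j\}$ for $j\in S$, and $h_j=0$ otherwise. Let $x_l(t)$ be the probability that the chains differ at site $l\notin S$ at time $t$, and set $x_l(t)=0$ for $l\in S$.

Changing coordinates one at a time shows that $\mathrm{TV}(\pi_l(\cdot\mid y),\pi_l(\cdot\mid y'))\le\sum_jC_{lj}\mathbf 1\{y_j\ne y_j'\}$. Hence, entrywise,

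$$
x(t+1)\le Mx(t)+\frac1NCh,\qquad M=\Big(1-\frac1N\Big)I+\frac1NC.
$$

Since $D=C+CD$, we have $MDh+Ch/N=Dh$. The matrix $M$ is non-negative, so induction gives

$$
x(t)\le Dh+M^t\mathbf 1. \tag{4}
$$

The norm of $M$ on $\ell_p^n$ is at most $1-(1-\alpha)/N$, so $M^t\mathbf 1\to0$.

First take $z=z'$. By (4), the laws of coordinate $i$ at time $t$ under any two initial laws are within $(M^t\mathbf 1)_i$ in total variation. Comparing a chain with a time-shifted copy of itself shows that these laws form a Cauchy sequence. Their limit $p_i^S(\cdot\mid z)$ is measurable in $z$ and does not depend on the initial law.

Each update preserves the joint law of the sample and leaves $Z_S$ unchanged. So, for almost every $z$, the conditional law of the remaining coordinates given $Z_S=z$ is invariant for the chain. Its $i$-th marginal must then equal $p_i^S(\cdot\mid z)$, which shows that $p_i^S$ is a version of the conditional law.

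Finally, letting $t\to\infty$ in (4) for general $z,z'$ gives the stated bound. $\square$

### A.2. Proof of Lemma 5

Applying Hoeffding's lemma to each increment gives $\mathbb E\,e^{\lambda X_a}\le e^{\lambda^2m_a/2}$ for all $\lambda$. Let $\gamma_a=\sqrt{m_a}/\sum_{a'}\sqrt{m_{a'}}$. By Hölder's inequality and then the Cauchy–Schwarz inequality,

$$
\log\mathbb E\,e^{\lambda\sum_aX_a}\le\sum_a\gamma_a\log\mathbb E\,e^{\lambda X_a/\gamma_a}\le\frac{\lambda^2}{2}\Big(\sum_a\sqrt{m_a}\Big)^2\le\frac{\lambda^2dn}{2}.
$$

Chernoff's bound completes the proof. $\square$

### A.3. Proof of Lemma 9

Monotonicity follows by adding pairs with $z_j=z_j'$, and subadditivity follows from the triangle inequality. Below we write $v_j=\delta_{z_j}-\delta_{z_j'}$.

For the first inequality, let $1\le r\le m$ and $u=\lfloor m/r\rfloor\ge m/(2r)$. Take any $r$ pairs and repeat each $u$ times. This gives $R(m)\ge\mathbb E\|\sum_{j\le r}T_jv_j\|$, where the $T_j$ are independent sums of $u$ signs. Each $T_j$ has the law of $\sigma_j|T_j|$, and $\mathbb E|T_j|\ge\sqrt{u/2}$ by Khintchine's inequality (Szarek, 1976). Jensen's inequality over the $|T_j|$ now gives

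$$
R(m)\ge\sqrt{u/2}\;R(r)\ge\tfrac12\sqrt{m/r}\;R(r).
$$

For the second inequality, fix $m$ pairs and let $\mu=\frac1{2m}\sum_j(\delta_{z_j}+\delta_{z_j'})$. Generate i.i.d. points $X_1,\dots,X_m$ from $\mu$ as follows. Draw $I_t$ uniformly from $[m]$, and let $X_t$ be $z_{I_t}$ if $\sigma_t=1$ and $z'_{I_t}$ otherwise. Then $\sum_t(\delta_{X_t}-\mu)$ equals $\frac12\sum_t\sigma_tv_{I_t}$ plus a function of $(I_t)_t$. The first term is symmetric given $(I_t)_t$, so

$$
mU(m)\ge\frac12\,\mathbb E\Big\|\sum_t\sigma_tv_{I_t}\Big\|\ge\frac12\,\mathbb E\Big\|\sum_j\sigma_j\mathbf 1\{j\in\{I_1,\dots,I_m\}\}\,v_j\Big\|\ge\frac{1-1/e}{2}\,\mathbb E\Big\|\sum_j\sigma_jv_j\Big\|.
$$

The middle step averages out the signs of all but the first occurrence of each index. The last step averages out $(I_t)_t$, using that each index occurs with probability $1-(1-1/m)^m\ge1-1/e$. Take the supremum over the pairs and note that $2/(1-1/e)\le3.2$. $\square$

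### A.4. Proof of Theorem 15

For i.i.d. samples, the minimax expected excess risk is at least a universal constant times $\min\{1,\sqrt{V/n}\}$ (see Devroye, Györfi and Lugosi, 1996, Chapter 14). This settles the case $\alpha<1/2$, where $n\le2k$.

Let $\alpha\ge1/2$. We use Assouad's method. Set

$$
u=\max\{k/V,1\},\qquad b=2Vu\ge2k,\qquad\gamma=\frac1{4\sqrt u}.
$$

Fix shattered points $x_1,\dots,x_V$. For $y\in\{0,1\}^V$, let $\mu_y$ give mass $(1+\gamma)/(2V)$ to each $(x_v,y_v)$ and mass $(1-\gamma)/(2V)$ to each $(x_v,1-y_v)$. Under $\mu_y$, the excess risk of a classifier is $\gamma/V$ times the number of points $x_v$ that it does not label $y_v$.

Draw the sample from the urn with parameters $b$ and $\mu_y$. The random measure $\theta$ is obtained by normalizing $2V$ independent gamma variables with shapes $u(1\pm\gamma)$. Given these variables, the law of the sample does not depend on $y$. It is therefore enough to bound algorithms that observe the gamma variables themselves.

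The Hellinger affinity between the gamma laws with shapes $u(1+\gamma)$ and $u(1-\gamma)$ is

$$
\frac{\Gamma(u)}{\sqrt{\Gamma(u+u\gamma)\,\Gamma(u-u\gamma)}}\ge\exp\Big(-\frac{u^2\gamma^2}{2}\cdot\frac6u\Big)=e^{-3/16}.
$$

Here we used $(\log\Gamma)''(x)\le1/x+1/x^2\le6/u$ for $x\ge u/2$.

Flipping $y_v$ changes two of the gamma variables, so the two joint laws have affinity at least $e^{-3/8}$. The two error probabilities of any test between them sum to at least half the squared affinity. For uniform $y$, each $x_v$ is therefore mislabelled with probability at least $e^{-3/4}/4\ge1/9$. Hence, for some $y$, the expected excess risk is at least

$$
\frac\gamma9=\frac1{36}\min\Big\{1,\sqrt{V/k}\Big\}.\qquad\square
$$

## Appendix B. Coupling and symmetrization tools

### B.1. Proof of Lemma 10

Let the family have $N$ members, let $\bar\nu$ be their average, and let $f_u=\mathrm d\nu_u/\mathrm d\bar\nu\le N$. On a standard Borel space these densities can be chosen jointly measurable in the point and the family.

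Draw i.i.d. pairs $(Q_t,H_t)_{t\geq1}$ from $\bar\nu\otimes\mathrm{Unif}[0,N]$. Say that $u$ accepts $t$ if $H_t\le f_u(Q_t)$, and let $X_u=Q_t$ for the first $t$ that $u$ accepts. This is rejection sampling, so $X_u\sim\nu_u$.

Write $\tau=\mathrm{TV}(\nu_u,\nu_v)$. The first index accepted by $u$ or $v$ is accepted by both with probability

$$
\frac{\int\min(f_u,f_v)\,\mathrm d\bar\nu}{\int\max(f_u,f_v)\,\mathrm d\bar\nu}=\frac{1-\tau}{1+\tau}\ge1-2\tau.
$$

In that event $X_u=X_v$. $\square$

### B.2. Proof of Lemma 11

We follow Ivanisvili, van Handel and Volberg (2020). Let $\xi_1,\dots,\xi_m$ be independent signs with mean $\rho$, and set $g_\rho(\varepsilon)=\mathbb E_\xi\,g(\varepsilon\xi)$, where the product is coordinatewise. Then $g_1=g$ and $g_0=\mathbb Eg$. Differentiating the weights $\prod_j(1+\rho\xi_j)/2$ gives

$$
\frac{\partial g_\rho(\varepsilon)}{\partial\rho}=\frac1{1-\rho^2}\sum_{j=1}^m\mathbb E_\xi\big[(\xi_j-\rho)\,g(\varepsilon\xi)\big].
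$$

Let $\partial_jg(x)=(g(x)-g(x^j))/2$. The function $g-\partial_jg$ does not depend on coordinate $j$, and $\xi_j-\rho$ is centred. So $g$ may be replaced by $\partial_jg$ in the $j$-th term.

When $\varepsilon$ is uniform, $\varepsilon\xi$ is uniform and independent of $\xi$. Integrating over $\rho$ and using Jensen's inequality,

$$
\mathbb E\|g(\varepsilon)-\mathbb Eg\|\le\int_0^1\mathbb E\Big\|\sum_{j=1}^m(\xi_j-\rho)\,\partial_jg(\varepsilon)\Big\|\frac{\mathrm d\rho}{1-\rho^2}.
$$

By Jensen's inequality again, the right-hand side can only increase if $\xi_j-\rho$ is replaced by $\xi_j-\xi_j'$, where $\xi'$ is an independent copy of $\xi$. The variable $\xi_j-\xi_j'$ has the law of $2\sigma_jB_j^\rho$, which gives the claim. $\square$
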